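# Linear Convergence of Forward-Backward Splitting with $s$-difference Regularization for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Tan, Li, Lei and Kuang showed that the cluster points of forward-backward splitting (FBS) for the $s$-difference regularized problem are stationary, and that the smallest squared step in $K$ iterations is $O(1/K)$. In this paper, both conclusions are raised to linear convergence for almost all data, without convexity, semialgebraicity or a Kurdyka-Łojasiewicz inequality. First, for any loss with Lipschitz gradient and any nonnegative lower semicontinuous penalty, we prove that after almost every linear perturbation each FBS sequence with a cluster point converges linearly. Next, we give an explicit exponential bound on the smallest step, uniform over the starting points, and show that its exponent in the dimension is optimal. We also remove the perturbation: linear convergence holds for almost every pair of sensing matrix and observation and, for least squares with the usual penalties, for every nonzero matrix and almost every observation.

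**Index Terms:** Sparse constraint, forward-backward splitting, truncated function, linear convergence, smoothed analysis.

## I. Introduction

### A. Background

Recovering a sparse signal from noisy measurements $b=A\bar x+n$ leads to the problem
$$\min_x \phi(x)\quad\text{subject to}\quad \|x\|_0\le s, \tag{1}$$
where $\phi$ is a data fidelity term with $L$-Lipschitz gradient. Let $x^s$ be a best $s$-term approximation of $x$. Extending the trimmed $\ell_1$ formulation of Gotoh et al. [2], Sun et al. [1] replaced (1) by
$$\min_{x\in\mathbb R^N}\{F(x)=\phi(x)+\rho P(x)\},\qquad P(x)=R(x)-R(x^s), \tag{2}$$
where $R$ is a convex or nonconvex penalty, and solved (2) by FBS with a step size $\beta<1/L$. Their convergence theorem [1, Theorem 2] states that the iterates are bounded, that the steps tend to zero, and that cluster points are stationary. Its quantitative form [1, Theorem 3] is
$$\min_{0\le k\le K}\|x^{[k+1]}-x^{[k]}\|^2=O(1/K). \tag{3}$$
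The proof of boundedness uses bounded level sets, which the assumptions of [1] do not provide; see Example 1.

Later work strengthened the notion of stationarity. Cluster points are directionally stationary [3] and proximally stationary [4]. For the trimmed $\ell_1$ penalty with a convex loss, such points are local minimizers [5]. These results concern subsequences. Moreover, the order in (3) is essentially tight in the worst case, already for steepest descent [6].

Convergence of the whole sequence is usually derived from the Kurdyka-Łojasiewicz (KL) inequality [7], [8]. This is an additional hypothesis, and it gives a linear rate when its exponent is $1/2$. That exponent is known for continuous piecewise quadratic models [9]. It can fail for least squares with the penalties of [1], as Example 2 shows.

Another line of research studies typical instances. After a generic perturbation, the critical points of a smooth program [10] or of a semialgebraic function [11] are nondegenerate. These results are qualitative, and they use structure that (2) need not have.

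### B. Contributions

We improve [1, Theorems 2 and 3] in three steps.

First, we subtract a linear term $\langle v,x\rangle$ from $F$ and assume no more about $\phi$ and $P$ than [1] does. For almost every $v$, each FBS sequence either tends to infinity or converges linearly. Bounded sequences have finite length outside a set of $v$ of Hausdorff dimension at most $N-1$.

Second, for random $v$ we replace (3) by an explicit bound of the form $2^{-K/K_0}$. This is a smoothed complexity result in the sense of Spielman and Teng [12]. The constant $K_0$ is an $N$-th power, and we prove that this power cannot be lowered.

Third, we treat the unperturbed problem. For losses $h(Ax-b)$, we obtain linear convergence for almost every $(A,b)$ under mild conditions. For least squares we obtain it for **every** $A\ne0$ and almost every $b$, for all six penalties whose proximal maps are computed in [1]. Thus measurement noise with a density is enough.

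To our knowledge these statements are new, apart from the smooth, semialgebraic and piecewise quadratic cases just mentioned and the convex case, where almost everywhere second-order regularity is classical [14]. They hold for almost all data, so they do not replace the KL theorem on exceptional data.

Several tools are borrowed. The parametrization in Proposition 3 is Minty's [13], and its combination with Rademacher's theorem appears in [14]. The passage from an error bound to a linear rate follows Luo and Tseng [15]. Our counting of nearly stationary points is in the spirit of Yomdin's quantitative Sard theory [16]. The boundedness in Theorem 3 is a direct application of a theorem of Meshulam [17].

### C. Outline and notation

Section II gives the assumptions, and Section III studies the FBS step. The convergence theorems are in Section IV. Section V contains extensions, Section VI gives two examples, and Section VII concludes. The longer proofs are in the appendices.

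We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,t)$ for an open ball, and $\omega_N$ for the volume of the unit ball. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\mathbb R^S$ is the space of such vectors. "Null" and "almost every" refer to Lebesgue measure. A sequence *converges linearly* to $x^*$ if $\|x^{[k]}-x^*\|\le Cq^k$ for some $C$ and some $q\in(0,1)$.

## II. Penalty representation and assumptions

Throughout, $\rho>0$ is fixed and the following two assumptions hold.

**Assumption 1.** The function $\phi:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient.

**Assumption 2.** The function $P:\mathbb R^N\to[0,\infty]$ is proper and lower semicontinuous.

Assumption 2 covers every $s$-difference penalty of [1]. It also covers $\ell_p$ quasi-norms and the indicator function of the constraint in (1). Some statements use the next property, and they say so explicitly.

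**Property 1.**

(a) If $\|x\|_0\le s$, then $P(x)=0$.

(b) If $\|x\|_0>s$, then $\liminf_{t\downarrow0}\,[P(x-t(x-x^s))-P(x)]/t<0$.

*Remark 1.* Property 1 holds for $R(x)=\sum_i r(|x_i|)$ and for $R(x)=r(\|x\|)$ whenever $r'>0$ on $(0,\infty)$. It also holds for $R(x)=\|x\|_1-a\|x\|$ with $0<a\le1$, where the limit in (b) is $-\|x-x^s\|_1+a\|x-x^s\|^2/\|x\|$. This includes the log-sum penalty (LSP) and all other entries of [1, Table 1], except the two built from the minimax-concave penalty (MCP).

We use two classical facts.

**(S)** Let $H$ be a Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$. For almost every $v$, the map $H$ is differentiable with invertible derivative at every point of $H^{-1}(v)$. This follows from Rademacher's theorem and the area formula [19, Chapter 3].

**(M)** Let $\mu$ be a finite Borel measure on $\mathbb R^N$ and let $\Lambda>0$. The set of $v$ such that $\mu(\mathbb B(v,t))>\Lambda\omega_Nt^N$ for some $t>0$ has volume at most $3^N\mu(\mathbb R^N)/\Lambda$. This is the Hardy-Littlewood maximal inequality [20, Theorem 7.4].

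## III. Forward-Backward Splitting and its residual map

### A. Forward-Backward Splitting and proximal operator

Let $0<\beta<1/L$ and $P(x^{[0]})<\infty$. An *FBS sequence* is any sequence satisfying
$$x^{[k+1]}\in\arg\min_u\Big\{\rho P(u)+\frac{\|u-y^{[k]}\|^2}{2\beta}\Big\},\qquad y^{[k]}=x^{[k]}-\beta\nabla\phi(x^{[k]}). \tag{4}$$
Ties may be broken arbitrarily. Put
$$d_k=\|x^{[k+1]}-x^{[k]}\|,\qquad w^{[k+1]}=\frac{y^{[k]}-x^{[k+1]}}{\beta},\qquad \alpha=\frac{1-\beta L}{2\beta}.$$
For $\lambda>0$, let $\Gamma_\lambda$ be the set of pairs $(x,w)$ such that
$$\rho P(u)\ge\rho P(x)+\langle w,u-x\rangle-\frac{\|u-x\|^2}{2\lambda}\quad\text{for all }u. \tag{5}$$
This set is closed by Assumption 2, and $\Gamma_\beta\subseteq\Gamma_\lambda$ for $\lambda\le\beta$.

**Proposition 1.** *Every FBS sequence satisfies $(x^{[k+1]},w^{[k+1]})\in\Gamma_\beta$ and*
$$F(x^{[k+1]})\le F(x^{[k]})-\alpha d_k^2, \tag{6}$$
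$$\|\nabla\phi(x^{[k+1]})+w^{[k+1]}\|\le 2d_k/\beta, \tag{7}$$
$$F(x^{[k+1]})-F(u)\le\frac{2d_k\|u-x^{[k+1]}\|+\|u-x^{[k+1]}\|^2}{\beta}\quad\text{for all }u. \tag{8}$$
*If $x^*$ is a cluster point, then $d_k\to0$, $F(x^{[k]})\downarrow F(x^*)$ and $(x^*,-\nabla\phi(x^*))\in\Gamma_\beta$.*

*Proof.* Expanding the square in (4) gives (5) with $\lambda=\beta$. Assumption 1 gives
$$|\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle|\le \tfrac L2\|u-x\|^2. \tag{9}$$
Comparing $x^{[k+1]}$ with $x^{[k]}$ in (4) and using (9) yields (6). The vector in (7) equals
$$\nabla\phi(x^{[k+1]})-\nabla\phi(x^{[k]})-(x^{[k+1]}-x^{[k]})/\beta,$$
which proves (7). Adding (5) to the lower estimate in (9), and using (7), gives (8).

Let $x^{[k_j+1]}\to x^*$. By lower semicontinuity, $\lim F(x^{[k]})\ge F(x^*)>-\infty$, so $d_k\to0$ by (6). Inequality (8) with $u=x^*$ gives $\lim F(x^{[k]})\le F(x^*)$. Finally, $w^{[k_j+1]}\to-\nabla\phi(x^*)$ by (7), and $\Gamma_\beta$ is closed. ∎

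*Remark 2.* The inclusion $(x^*,-\nabla\phi(x^*))\in\Gamma_\beta$ says that $x^*$ is a fixed point of (4). Suppose that $P=P_1-P_2$ with finite convex $P_1,P_2$. Then (5) gives $-\nabla\phi(x^*)+\rho\,\partial P_2(x^*)\subseteq\rho\,\partial P_1(x^*)$. Hence all limits below are stationary in the sense of [1].

**Proposition 2.** *Let $x^*$ be a cluster point of an FBS sequence. Suppose that there are $C,\varepsilon>0$ such that*
$$F(x^{[k+1]})-F(x^*)\le Cd_k^2 \tag{10}$$
*for all large $k$ with $\|x^{[k+1]}-x^*\|\le\varepsilon$. Then the sequence converges linearly to $x^*$.*

The proof is given in Appendix A.

### B. Lipschitz parametrization of the proximal operator

The proximal operator of an $s$-difference penalty typically jumps when the set of the $s$ largest entries changes. Its graph nevertheless lies on an $N$-dimensional Lipschitz surface.

**Proposition 3.** *For each $\lambda>0$ there are maps $X,W:\mathbb R^N\to\mathbb R^N$, with Lipschitz constants $2$ and $2/\lambda$, such that every $(x,w)\in\Gamma_\lambda$ equals $(X(z),W(z))$ for $z=x+\lambda w/2$.*

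*Proof.* For two pairs in $\Gamma_\lambda$, (5) gives $\lambda\langle w-w',x-x'\rangle\ge-\|x-x'\|^2$. Therefore
$$\|z-z'\|^2=\|x-x'\|^2+\lambda\langle w-w',x-x'\rangle+\tfrac{\lambda^2}{4}\|w-w'\|^2\ge\tfrac{\lambda^2}{4}\|w-w'\|^2 .$$
Thus $w$ is a $(2/\lambda)$-Lipschitz function of $z$. By Kirszbraun's theorem it has an extension $W$ to $\mathbb R^N$ with the same constant. Set $X(z)=z-\lambda W(z)/2$. ∎

The maps $X$ and $W$ do not depend on $\phi$. We define the *residual map*
$$G(z)=\nabla\phi(X(z))+W(z), \tag{11}$$
and call a zero $z^*$ of $G$ *regular* if $\liminf_{z\to z^*}\|G(z)\|/\|z-z^*\|>0$. For $\lambda\le\beta$, put $z^{[k+1]}=x^{[k+1]}+\lambda w^{[k+1]}/2$. Then (7) reads $\|G(z^{[k+1]})\|\le2d_k/\beta$.

**Proposition 4.** *Let $\lambda\le\beta$, and let $x^*$ be a cluster point of an FBS sequence. Then $z^*=x^*-\lambda\nabla\phi(x^*)/2$ is a zero of $G$, with $X(z^*)=x^*$. If this zero is regular, the sequence converges linearly to $x^*$.*

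*Proof.* The first claim follows from Propositions 1 and 3. By (7),
$$\|z^{[k+1]}-z^*\|\le2\|x^{[k+1]}-x^*\|+d_k .$$
So $z^{[k+1]}$ is close to $z^*$ when $k$ is large and $x^{[k+1]}$ is close to $x^*$. For such $k$, regularity gives
$$\|x^{[k+1]}-x^*\|\le2\|z^{[k+1]}-z^*\|\le C\|G(z^{[k+1]})\|\le 2Cd_k/\beta .$$
Now (8) with $u=x^*$ gives (10), and Proposition 2 applies. ∎

Next, let
$$F_v(x)=F(x)-\langle v,x\rangle .$$
Everything above applies to the loss $\phi-\langle v,\cdot\rangle$, whose residual map is $G-v$. The following proposition bounds the number of steps of a given size by a volume. It plays the role that the KL inequality has in earlier work.

**Proposition 5.** *Take $\lambda=\beta$, let $B,\sigma>0$, and put $B'=6B+\beta\sigma/2$. Define a measure of total mass $\omega_NB'^N$ by*
$$\mu(E)=\operatorname{vol}\{z\in\mathbb B(-\beta\nabla\phi(0)/2,\,B'):G(z)\in E\}.$$
*Let $\|v\|\le\sigma$ and $0<r\le2B$. Then every FBS sequence for $F_v$ with $\sup_k\|x^{[k]}\|\le B$ satisfies*
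$$\#\{k:r/2<d_k\le r\}\le\frac{385}{1-\beta L}\cdot\frac{\mu(\mathbb B(v,6r/\beta))}{\omega_Nr^N}. \tag{12}$$

*Proof.* Let $I$ be the set of indices counted in (12). For $k\in I$, we have $\|G(z^{[k+1]})-v\|\le2r/\beta$. Together with $\|\nabla\phi(x^{[k+1]})-\nabla\phi(0)\|\le LB$, this gives
$$\|z^{[k+1]}+\beta\nabla\phi(0)/2\|\le B+r+B/2+\beta\sigma/2\le B'-r .$$
Hence $\mathbb B(z^{[k+1]},r)$ lies in the ball that defines $\mu$. Since $G$ is $(4/\beta)$-Lipschitz, it maps $\mathbb B(z^{[k+1]},r)$ into $\mathbb B(v,6r/\beta)$.

Choose a maximal subset $I_0\subseteq I$ whose points $z^{[k+1]}$ have mutual distances at least $2r$. The corresponding balls of radius $r$ are disjoint, so
$$|I_0|\,\omega_Nr^N\le\mu(\mathbb B(v,6r/\beta)).$$
Assign each $k\in I$ to some $j\in I_0$ with $\|z^{[k+1]}-z^{[j+1]}\|<2r$. Then $\|x^{[k+1]}-x^{[j+1]}\|\le4r$. Applying (8) at both indices gives
$$|F_v(x^{[k+1]})-F_v(x^{[j+1]})|\le24r^2/\beta .$$
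On the other hand, by (6), the values $F_v(x^{[k+1]})$ for distinct $k\in I$ differ by more than $\alpha r^2/4$. So the number of indices assigned to one $j$ is at most
$$1+\frac{48r^2/\beta}{\alpha r^2/4}=1+\frac{384}{1-\beta L}.$$
This proves (12). ∎

## IV. Convergence analysis

We now state the main result. It is uniform over the starting point and over the choices made in (4).

**Theorem 1.** *Under Assumptions 1 and 2, FBS for $F_v$ has the following properties.*

*1) There is a null set $\mathcal N\subset\mathbb R^N$ such that, for all $v\notin\mathcal N$ and all $\beta<1/L$, every FBS sequence either satisfies $\|x^{[k]}\|\to\infty$ or converges linearly to a fixed point.*

*2) For each $\beta<1/L$, the set of $v$ for which some bounded FBS sequence has $\sum_kd_k=\infty$ has Hausdorff dimension at most $N-1$.*

*3) Fix $\beta<1/L$, $B,\sigma>0$ and $\delta\in(0,1)$, and set*
$$K_0=\frac{385}{\delta(1-\beta L)}\Big(9+\frac{108B}{\beta\sigma}\Big)^N .$$
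*Let $v$ be uniform in $\mathbb B(0,\sigma)$. With probability at least $1-\delta$, every FBS sequence with $\sup_k\|x^{[k]}\|\le B$ satisfies*
$$\sum_{k\ge0}d_k\le4BK_0,\qquad \min_{0\le k\le K}d_k\le2B\cdot2^{-\lfloor K/K_0\rfloor}\quad\text{for all }K\ge0. \tag{13}$$

*Proof.* 1) Apply (S) to the map $G$ for each $\lambda=1,\frac12,\frac13,\dots$, and let $\mathcal N$ be the union of the exceptional sets. For $v\notin\mathcal N$ and each such $\lambda$, all zeros of $G-v$ are regular. A sequence that does not tend to infinity has a cluster point. Choose one of these $\lambda$ with $\lambda\le\beta$ and apply Proposition 4.

2) A countable union does not increase the bound on the dimension. We may therefore fix integers $B,\sigma$ and consider only $\|v\|\le\sigma$ and sequences bounded by $B$. Put $r_j=2B\cdot2^{-j}$ and $t_j=6r_j/\beta$ for $j\ge0$. Every nonzero step lies in one of the intervals $(r_j/2,r_j]$. Let $n_j$ be the number of steps in the $j$-th interval; it is finite by (12).

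Fix $p\in(N-1,N)$ and let
$$E_j=\{v:\mu(\mathbb B(v,t_j))>t_j^p\}.$$
A $2t_j$-separated subset of $E_j$ has at most $\mu(\mathbb R^N)t_j^{-p}$ points. So $E_j$ is covered by that many balls of radius $2t_j$. Since $\sum_jt_j^{p'-p}<\infty$ for every $p'>p$, the set $\limsup_jE_j$ has dimension at most $p$.

Outside this set, (12) gives $n_j=O(r_j^{p-N})$. Hence $\sum_kd_k\le\sum_jn_jr_j<\infty$. Now let $p\downarrow N-1$.

3) Apply (M) with $\Lambda=(3B'/\sigma)^N/\delta$. The exceptional set has volume at most $\delta\omega_N\sigma^N$, so it has probability at most $\delta$. For any other $v\in\mathbb B(0,\sigma)$, (12) gives
$$n_j\le\frac{385}{1-\beta L}\,\Lambda\Big(\frac6\beta\Big)^N=K_0\quad\text{for all }j\ge0 .$$
Therefore $\sum_kd_k\le K_0\sum_jr_j=4BK_0$. With $J=\lfloor K/K_0\rfloor$, at most $JK_0\le K$ steps exceed $r_J$. So one of $d_0,\dots,d_K$ is at most $r_J$. ∎

*Remark 3.* Suppose that $F(x)\ge c\|x\|-C$ with $c>\sigma\ge\|v\|$. Then (6) excludes escape to infinity, and one may take $B=(F(x^{[0]})+\sigma\|x^{[0]}\|+C)/(c-\sigma)$.

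By (13), a step of size at most $\varepsilon$ occurs within $O(K_0\log(B/\varepsilon))$ iterations, while (3) gives $O(\varepsilon^{-2})$. Since $K_0$ is exponential in $N$, the gain is at high accuracy. The next proposition shows that this exponential dependence is unavoidable.

**Proposition 6.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $cLB\ge\sigma$, $R(x)=\|x\|^2$, $s=1$ and $0<\rho\le\sigma/(2B)$. Then there is a bounded $\phi$ satisfying Assumption 1 such that, for every $\|v\|\le\sigma$ and every $\beta<1/L$, some FBS sequence for $F_v$ is bounded by $B$ and violates (13) for every $K_0<(cLB/\sigma)^N$.*

The proof is given in Appendix B. For $\beta=1/(2L)$, $\delta=1/2$ and $cLB\ge\sigma$, the best possible $K_0$ thus lies between $(cLB/\sigma)^N$ and $(C'LB/\sigma)^N$, with absolute constants $c$ and $C'$.

We now return to the unperturbed problem (2), where the data take the place of $v$.

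**Theorem 2.** *Let $\phi(x)=h(Ax-b)$, where $h:\mathbb R^M\to\mathbb R$ has a Lipschitz gradient. For almost every $(A,b)$, the following statements hold for all $\beta<1/L$.*

*1) An FBS sequence with a cluster point $x^*$ such that $\nabla h(Ax^*-b)\ne0$ converges linearly to $x^*$.*

*2) Suppose that $\nabla h$ vanishes only at $0$, that $P$ has Property 1(b), and that $s<M$. Then every FBS sequence with a cluster point converges linearly.*

The proof is given in Appendix C. Neither $h$ nor $R$ needs to be convex or to satisfy a KL inequality.

In many applications $A$ is prescribed, for instance as a partial DCT matrix, and only the noise is random. When $M<N$, the noise produces only a null set of linear perturbations, so Theorem 1 does not apply. The structure of the $s$-difference compensates for this. Consider the following penalties $R$:

- (i) $\|x\|_1$, $\|x\|^2$, or the separable MCP;
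- (ii) $\sum_ir(|x_i|)$, where $r\in C^2[0,\infty)$ is nondecreasing, $r(0)=0$, and $r''$ has no zero; the LSP is an example;
- (iii) $\|x\|_1-a\|x\|$ with $0<a\le1$;
- (iv) $\|x\|$.

**Theorem 3.** *Let $\phi(x)=\frac12\|Ax-b\|^2$ with an arbitrary matrix $A\ne0$, let $1\le s<N$, and let $R$ be one of (i)-(iv).*

*1) For every $b$, all FBS sequences are bounded in cases (i)-(iii). The same holds in case (iv) if every $s$ columns of $A$ are linearly independent.*

*2) For almost every $b$ and all $\beta<1/L$, every FBS sequence with a cluster point converges linearly.*

The proof is given in Appendix D.

*Remark 4.* Suppose that $b=A\bar x+n$ and that $n$ has a density. In the cases of part 1), with probability one, FBS converges linearly from every starting point. No restricted isometry condition is needed. In case (i) the exponent $1/2$ is already known for all $b$ [9], so the new cases of part 2) are (ii)-(iv).

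## V. Extensions

### A. Related algorithms

Suppose that (4) is run with variable steps $\beta_k\ge\beta_{\min}>0$, and that a line search enforces (6) with some fixed $\alpha>0$. Define $w^{[k+1]}$ using $\beta_k$. The inclusion in $\Gamma_\beta$ and the estimates (7) and (8) then hold with $\beta=\min\{\beta_{\min},1/L\}$. The proofs of Theorem 1(1), Theorem 2 and Theorem 3(2) go through unchanged. In particular, they cover the monotone version of GIST [22].

### B. Sparse iterates

If the iterates are $s$-sparse, the exponent $N$ in $K_0$ can be replaced by $s$. For $R(x)=\|x\|_1$, this happens whenever $\beta\rho\ge\|y^{[k]}\|_\infty$ for all $k$, because the proximal map soft-thresholds all but the $s$ largest entries [1, Remark 7].

**Proposition 7.** *Assume Property 1(a), fix $\beta<1/L$, and let $v$ be uniform in $[-\sigma,\sigma]^N$. With probability at least $1-\delta$, every FBS sequence for $F_v$ that is bounded by $B$ and is $s$-sparse for $k\ge1$ satisfies (13) with*
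$$K_0=\frac{385}{\delta(1-\beta L)}\binom Ns^2\Big(\frac{27B}{\beta\sigma}\Big)^s .$$

*Proof.* Assign each $k$ to a set $S$ of size $s$ with $x^{[k+1]}\in\mathbb R^S$. Since $P$ vanishes on $\mathbb R^S$, (4) gives $w^{[k+1]}_S=0$. By (7), $\|(\nabla\phi(x^{[k+1]})-v)_S\|\le2d_k/\beta$.

Let $\mu_S$ be the image under $(\nabla\phi)_S$ of Lebesgue measure on the ball of radius $3B$ in $\mathbb R^S$. Repeat the proof of Proposition 5 in $\mathbb R^S$, with $x^{[k+1]}$ in place of $z^{[k+1]}$. The number of indices assigned to $S$ with $r/2<d_k\le r$ is at most
$$\frac{385}{1-\beta L}\cdot\frac{\mu_S(\mathbb B(v_S,3r/\beta))}{\omega_sr^s}.$$
Apply (M) in $\mathbb R^S$ with $\Lambda=\binom Ns(9B/\sigma)^s/\delta$. Since $\omega_s\le2^s$, the exceptional event for $S$ has probability at most $\delta/\binom Ns$. Sum the probabilities and the counts over $S$, and conclude as in Theorem 1(3). ∎

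For fixed $s$ and $B/(\beta\sigma)$, this bound is polynomial in $N$.

### C. The rank-constrained problem

The rank-constrained model of [1] applies a continuous $s$-difference penalty to the singular values of a matrix. The resulting function is continuous and nonnegative, so it satisfies Assumption 2. Theorem 1 and Theorem 2(1) therefore hold for that model, with $N$ equal to the number of matrix entries.

## VI. Examples

The first example shows that escape to infinity can occur under the assumptions of [1]. It also shows that case (iv) of Theorem 3(1) needs a condition on $A$.

*Example 1.* Take $N=2$, $s=1$, $R(x)=\|x\|$, $\rho=1$, $\beta=\frac12$ and
$$\phi(x)=\tfrac12(x_2-1)^2,\qquad x^{[0]}=(10,1).$$
Then $F\ge0$ and $F(x^{[0]})<1/20$. By (6), $|x^{[k]}_2-1|<1/3$ and $d_k<1/3$ for all $k$. If $x_1^{[k]}\ge10$, then $P(x)=\|x\|-x_1$ near $x^{[k+1]}$, and (4) gives
$$x_1^{[k+1]}-x_1^{[k]}=\tfrac12\big(1-x_1^{[k+1]}/\|x^{[k+1]}\|\big)>0 .$$
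If $x_1^{[k]}$ were bounded, these increments would be bounded away from zero. Hence $x_1^{[k]}\to\infty$.

The second example shows that "almost every" cannot be replaced by "every" in Theorem 1(1), Theorem 2 or Theorem 3(2).

*Example 2.* Take $N=2$, $s=1$, $R(x)=\sum_i\log(1+|x_i|)$, $\rho=4$, $\beta=\frac18$ and
$$\phi(x)=\tfrac12\|x-(10,3)\|^2,\qquad x^{[0]}=(10,2).$$
The proximal map keeps the larger entry, so $x^{[k]}=(10,t_k)$ with
$$t_{k+1}+\frac1{2(1+t_{k+1})}=\frac{7t_k+3}{8}.$$
Both sides are increasing functions on $[0,\infty)$. At a common argument $t$, the left side exceeds the right by $(t-1)^2/(8(1+t))$. Hence $t_k$ decreases strictly to $1$. Both sides have derivative $7/8$ at $1$, so $(t_{k+1}-1)/(t_k-1)\to1$. The convergence is not linear.

## VII. Conclusion

For almost all data, the subsequential convergence of FBS with $s$-difference regularization improves to linear convergence of the whole sequence. After a random linear perturbation, this requires only a Lipschitz gradient and a nonnegative lower semicontinuous penalty, and the smoothed complexity is logarithmic in the accuracy. For least squares with the usual penalties, measurement noise alone suffices. We do not know whether the dimension $N-1$ in Theorem 1(2) is optimal, and Theorems 2 and 3 do not give explicit rate constants.

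## Appendix A. Proof of Proposition 2

Put $f_k=F(x^{[k]})-F(x^*)$, so that $f_k\downarrow0$. By (6), $d_k\le\sqrt{f_k/\alpha}$. Whenever (10) holds, (6) also gives $f_{k+1}\le q^2f_k$, where $q=\sqrt{C/(C+\alpha)}<1$.

Since $x^*$ is a cluster point, we can choose an arbitrarily large $m$ with
$$\|x^{[m]}-x^*\|+\frac{\sqrt{f_m/\alpha}}{1-q}\le\varepsilon .$$
Suppose that $f_j\le q^{2(j-m)}f_m$ for $m\le j\le k$. Summing $d_j\le q^{j-m}\sqrt{f_m/\alpha}$ gives $\|x^{[k+1]}-x^*\|\le\varepsilon$. Hence (10) holds and $f_{k+1}\le q^2f_k$.

By induction, the steps are bounded by a convergent geometric sequence. So the iterates converge linearly, and their limit is the cluster point $x^*$. ∎

## Appendix B. Proof of Proposition 6

Write $u=(u_1,u')$. Let $\chi(u)=\chi_0(\|u\|)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Let $m,\ell>0$, $|t|\le m\ell$ and $0<\eta\le m$. The Hessian of
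$$g_t(u)=\chi(u/\ell)\Big(tu_1+\frac\eta2u_1^2+\frac m2\|u'\|^2\Big)$$
has operator norm at most $C_1m$, for an absolute constant $C_1\ge2$. Set
$$m=L/C_1,\qquad \ell=2\sigma/m,\qquad c=1/(128C_1).$$
Then $B/(64\ell)=cLB/\sigma\ge1$.

Choose a maximal $8\ell$-separated set $c_1,\dots,c_J$ in $\mathbb B(\frac B2e_1,\frac B8)$, where $e_1$ is the first coordinate vector. Comparing volumes gives $J\ge(cLB/\sigma)^N$. Let $t_1,\dots,t_J$ be the midpoints of $J$ equal subintervals of $[-\sigma,\sigma]$, let $\eta=m/J$, and define
$$\phi(x)=\sum_{j=1}^Jg_{t_j}(x-c_j).$$
The supports have disjoint interiors, so Assumption 1 holds.

Given $\|v\|\le\sigma$, choose $j$ with $|v_1-t_j|\le\sigma/J$, and put
$$\bar u_1=\frac{v_1-t_j}{\eta},\qquad \bar u'=\frac{v'-2\rho c_j'}{m+2\rho}.$$
Then $|\bar u_1|\le\ell/2$ and $\|\bar u'\|\le\ell$. Consider $x=c_j+\bar u+\tau e_1$ with $0<\tau\le\ell/2$. The cutoff equals $1$ near this point, so the forward step for $F_v$ is
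$$y_1=x_1-\beta\eta\tau,\qquad y'=(1+2\beta\rho)x'.$$
Since $2\beta\rho\le1$, we have $y_1\ge11B/32$ and $\|y'\|\le9B/32$. The proximal map for $R(x)=\|x\|^2$ and $s=1$ keeps the largest entry and divides the others by $1+2\beta\rho$. One iteration therefore replaces $\tau$ by $(1-\beta\eta)\tau$ and changes nothing else.

Starting from $\tau=\ell/2$, we obtain a sequence bounded by $B$ with $d_k=d_0(1-\beta\eta)^k$ and $d_0>0$. Since $\beta\eta\le1/(2J)$, we have $d_k\ge d_02^{-k/J}$. Letting $K\to\infty$ in (13) forces $K_0\ge J$. ∎

## Appendix C. Proof of Theorem 2

1) Fix $\lambda\in\{1,\frac12,\frac13,\dots\}$ and the maps $X,W$ of Proposition 3. For $\zeta=(A,b)$, the residual map is
$$\Psi(z,\zeta)=A^T\nabla h(AX(z)-b)+W(z).$$
It is locally Lipschitz in $(z,\zeta)$. Let $\mathcal Z$ be the set of zeros of $\Psi$ at which $\nabla h(AX(z)-b)\ne0$. By Proposition 4 and a countable union over $\lambda$, it suffices to prove the following: for almost every $\zeta$, each $z$ with $(z,\zeta)\in\mathcal Z$ is a regular zero of $\Psi(\cdot,\zeta)$.

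Fix $(z_0,\zeta_0)\in\mathcal Z$, with $\zeta_0=(A_0,b_0)$. Put $x_0=X(z_0)$, $g_0=\nabla h(A_0x_0-b_0)$ and $e=g_0/\|g_0\|^2$. Define an injective linear map from $\mathbb R^N$ to the data space by
$$Du=(eu^T,\ \langle u,x_0\rangle e).$$
Replacing $\zeta$ by $\zeta+Du$ adds $\langle u,X(z)-x_0\rangle e$ to $AX(z)-b$. Let $g$ and $g'$ be the values of $\nabla h$ before and after this change, and let $L_h$ be the Lipschitz constant of $\nabla h$. Then
$$\Psi(z,\zeta+Du)-\Psi(z,\zeta)=\langle e,g'\rangle u+A^T(g'-g),$$
$$\|g'-g\|\le L_h\|e\|\,\|X(z)-x_0\|\,\|u\|.$$
Near $(z_0,\zeta_0)$, the number $\langle e,g'\rangle$ is close to $1$ and $X(z)$ is close to $x_0$. Hence
$$\|\Psi(z,\zeta+Du)-\Psi(z,\zeta)-u\|\le\tfrac12\|u\| \tag{A.1}$$
whenever $z$ is near $z_0$ and both $\zeta$ and $\zeta+Du$ are near $\zeta_0$.

Use linear coordinates $\zeta=\zeta_0+Du+\eta$, with $\eta$ orthogonal to the range of $D$. Choose $\varepsilon>0$ and small open balls $Z\ni z_0$ and $Y\ni0$ such that, for $z\in Z$ and $\eta\in Y$, estimate (A.1) applies throughout $\|u\|\le\varepsilon$, and $\|\Psi(z,\zeta_0+\eta)\|\le\varepsilon/2$. Then
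$$u\mapsto u-\Psi(z,\zeta_0+Du+\eta)$$
is a $\frac12$-contraction of the closed ball of radius $\varepsilon$ into itself. Its fixed point $H_\eta(z)$ is the unique zero of $\Psi$ in that ball, and
$$\|\Psi(z,\zeta_0+Du+\eta)\|\ge\tfrac12\|u-H_\eta(z)\|. \tag{A.2}$$
Taking $u=H_\eta(z')$ in (A.2) shows that $H_\eta$ is Lipschitz on $Z$. By (S) and (A.2), for each $\eta\in Y$ and almost every $\|u\|<\varepsilon$, all zeros of $\Psi(\cdot,\zeta)$ in $Z$ are regular.

The pairs $(z,\zeta)$ for which $z$ is a nonregular zero form a Borel set. Indeed, this set is the intersection of $\{\Psi=0\}$ with the open sets
$$\{(z,\zeta):\ \|\Psi(z',\zeta)\|<\|z'-z\|/j\ \text{ for some }z'\text{ with }0<\|z'-z\|<1/j\},\qquad j\ge1 .$$
The part of this set in our neighborhood projects onto an analytic, hence Lebesgue measurable, set of data. That set is null by Fubini's theorem. Countably many such neighborhoods cover $\mathcal Z$, which proves 1).

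2) Suppose that a cluster point satisfies $\nabla h(Ax^*-b)=0$. Then $Ax^*=b$ and $(x^*,0)\in\Gamma_\beta$. By (5) and Property 1(b), $x^*$ is $s$-sparse. Thus $b$ lies in the span of $s<M$ columns of $A$. Such pairs $(A,b)$ form a null set, and outside it 1) applies to every cluster point. ∎

## Appendix D. Proof of Theorem 3

We first record two facts about smooth functions. Call a critical point $x^*$ of a $C^2$ function $f$ *clean* if $\nabla f$ vanishes near $x^*$ on the affine space $x^*+\ker\nabla^2f(x^*)$. Nondegenerate critical points are clean, and so are all critical points of a quadratic.

**Lemma 1.** *Near a clean critical point, $|f(x)-f(x^*)|\le C\|\nabla f(x)\|^2$.*

*Proof.* Write $x=\hat x+u$, where $\hat x$ is the projection of $x$ onto $x^*+\ker\nabla^2f(x^*)$. Then $f(\hat x)=f(x^*)$ and $\nabla f(\hat x)=0$. Hence $f(x)-f(x^*)=O(\|u\|^2)$ and $\nabla f(x)=\nabla^2f(x^*)u+o(\|u\|)$ as $x\to x^*$. The Hessian is injective on the orthogonal complement of its kernel, which gives the claim. ∎

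**Lemma 2.** *Let $p$ be $C^2$ on an open subset $O$ of a subspace $V\subseteq\mathbb R^N$. Suppose that, for each $x\in O$, no nonzero $u\in V$ satisfies both $Au=0$ and $\nabla^2p(x)u=0$. Then, for almost every $b$, all critical points of $f=\frac12\|A\cdot-b\|^2+\rho p$ on $O$ are nondegenerate.*

*Proof.* The map $(x,b)\mapsto\nabla f(x)\in V$ is $C^1$. A vector $u\in V$ orthogonal to the range of its derivative satisfies $Au=0$, and then $\nabla^2p(x)u=0$. So the map is a submersion, and its zero set is empty or a $C^1$ manifold of dimension $M$. The projection of this manifold to $b\in\mathbb R^M$ is singular exactly where $\nabla^2f(x)$ is singular. Its critical values form a null set, by (S) applied in countably many charts. ∎

In all cases (i)-(iv), $R$ is invariant under permutations and sign changes, and it is nondecreasing in each $|x_i|$. Therefore
$$P(x)=\min_{|S|=s}P_S(x),\qquad P_S(x)=R(x)-R(x_S), \tag{A.3}$$
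and the minimum is attained at any set $S$ of $s$ largest entries in absolute value.

**Proof of 1).** Meshulam's theorem ([17, Theorem 2], as stated in [18, Fact 1.1]) says the following. Take finitely many affine subspaces of $\mathbb R^N$. Any sequence generated by maps $(1-t)I+t\Pi$, where $t\in[0,1]$ and $\Pi$ is the orthogonal projection onto one of these subspaces, is bounded.

In cases (i)-(iii), each $P_S$ is nondecreasing in every $|x_i|$. For (iii), this follows from
$$P_S(x)=\|x-x_S\|_1-a(\|x\|-\|x_S\|),$$
because the bracket is nonincreasing in $\|x_S\|$ and $1$-Lipschitz in each remaining entry. By (A.3), $P$ has the same monotonicity.

It follows that $x_i^{[k+1]}$ lies between $0$ and $y_i^{[k]}$, since otherwise clipping it to that interval would lower the objective in (4). So the backward step is a product of relaxed projections onto the coordinate hyperplanes.

Let $q_j$ be orthonormal eigenvectors of $A^TA$, with eigenvalues $\nu_j$. The forward step is the product of the relaxed projections onto the hyperplanes $\langle q_j,x-A^\dagger b\rangle=0$, with parameters $\beta\nu_j\in[0,1)$. Meshulam's theorem now gives boundedness.

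In case (iv), the function $\|Ax\|+P(x)$ is continuous and positively homogeneous. Under the column condition it vanishes only at $0$. Hence $F$ has bounded level sets, and (6) applies.

**Proof of 2).** Exclude the null set $\{b:A^Tb=0\}$. Then $0$ is not a fixed point of (4), because for $y=\beta A^Tb\ne0$ the vector $y^s$ has a smaller proximal objective than $0$. So every cluster point $x^*$ is nonzero.

*Step 1: reduction to finitely many smooth functions.* For a nonzero iterate $x=x^{[k+1]}$, choose a set $S$ of $s$ largest entries. Put
$$T=\operatorname{supp}(x)\setminus S,\qquad U=S\cup T,\qquad \epsilon_i=\operatorname{sign}(x_i)\quad(i\in T).$$
On $\mathbb R^U$, the function $P_S$ has the same value and gradient at $x$ as a function $p$ from the following finite list.

- In case (i), $p$ is a polynomial of degree at most two. For the MCP, it is obtained by choosing one of the two branches for each $i\in T$.
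- In case (ii), $p(u)=\sum_{i\in T}r(\epsilon_iu_i)$. Here $r$ is extended slightly to the left of $0$ as a $C^2$ function with $r''\ne0$.
- In cases (iii) and (iv), let $\psi(u)=\|u\|-\|u_S\|$ on $\{u_S\ne0\}$. Then $p(u)=\sum_{i\in T}\epsilon_iu_i-a\psi(u)$ in case (iii), and $p=\psi$ in case (iv).

The list does not depend on $b$ or $\beta$. Let $f=\phi+\rho p$ on $\mathbb R^U$. By (A.3), $x^{[k+1]}$ also solves (4) with $P_S$ in place of $P$. Hence $\rho\nabla p(x^{[k+1]})=w_U^{[k+1]}$, and (7) gives
$$f(x^{[k+1]})=F(x^{[k+1]}),\qquad\|\nabla f(x^{[k+1]})\|\le2d_k/\beta . \tag{A.4}$$

Suppose that the hypothesis of Proposition 2 fails at $x^*$. Then there are indices $k_j\to\infty$ with $x^{[k_j+1]}\to x^*$ and
$$F(x^{[k_j+1]})-F(x^*)>j\,d_{k_j}^2 . \tag{A.5}$$
After passing to a subsequence, $S$, $T$ and $p$ are fixed. In the limit, $\epsilon_ix_i^*\ge0$ for $i\in T$, and $S$ indexes $s$ largest entries of $x^*$, so $x_S^*\ne0$. Thus $x^*$ lies in the domain of $p$, with $p(x^*)=P(x^*)$ and $\nabla f(x^*)=0$.

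If $x^*$ is clean, then Lemma 1 and (A.4) contradict (A.5). It therefore suffices to show that, for each $p$ and almost every $b$, every critical point $x^*$ of $f$ with $p(x^*)=P(x^*)$ is clean, where in cases (iii) and (iv) we may assume that $S$ indexes $s$ largest entries of $x^*$. This is immediate in case (i), and also when $T=\emptyset$, since $f$ is then quadratic.

*Step 2: case (ii).* Let $\mathcal K=\mathbb R^S\cap\ker A$, and let $V$ be its orthogonal complement in $\mathbb R^U$. The function $f$ is invariant under translations by $\mathcal K$. Since $r''\ne0$, the equation $\nabla^2p(x)u=0$ means $u_T=0$. If also $Au=0$ and $u\in V$, then $u\in\mathcal K\cap V=\{0\}$.

By Lemma 2, for almost every $b$ the critical points of $f|_V$ are nondegenerate. Hence all critical points of $f$ are clean.

*Step 3: cases (iii) and (iv) with $x_T^*\ne0$.* We have
$$\nabla^2\psi(x)u=\frac1{\|x\|}\Big(u-\frac{\langle x,u\rangle}{\|x\|^2}x\Big)-\frac1{\|x_S\|}\Big(u_S-\frac{\langle x_S,u\rangle}{\|x_S\|^2}x_S\Big). \tag{A.6}$$
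When $x_S\ne0$ and $x_T\ne0$, the kernel of this map is $\mathbb Rx$. Indeed, $x$ lies in the kernel. If $u\perp x$ also lies in it, the $T$-components give $u_T=0$. Then $\langle x_S,u\rangle=0$, and the $S$-components give $(\|x\|^{-1}-\|x_S\|^{-1})u_S=0$, so $u=0$.

Lemma 2 therefore applies on
$$O=\{x\in\mathbb R^U:x_S\ne0,\ x_T\ne0,\ Ax\ne0\}.$$
It remains to check that $Ax^*\ne0$. The vector $x^*$ has more than $s$ nonzero entries, and $0<\psi(x^*)<\|x_T^*\|_1$. So $p(x^*)>0$ in both cases. If $Ax^*=0$, the homogeneity of $p$ would give
$$0=\langle\nabla f(x^*),x^*\rangle=\rho p(x^*)>0 ,$$
a contradiction. Thus $x^*\in O$, and it is nondegenerate for almost every $b$.

*Step 4: cases (iii) and (iv) with $T\ne\emptyset$ and $x_T^*=0$.* Here $\nabla\psi(x^*)=0$. The $S$-components of $\nabla f(x^*)=0$ give $b-Ax^*=Q_Sb$, where $Q_S$ is the orthogonal projection onto the orthogonal complement of $A\mathbb R^S$.

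In case (iii), any component $i\in T$ then gives $(A^TQ_Sb)_i=\rho\epsilon_i\ne0$. This equation defines an affine hyperplane of $b$ or has no solution. We exclude these finitely many null sets.

In case (iv), (A.6) gives
$$\langle u,\nabla^2f(x^*)u\rangle=\|Au\|^2+\rho\|u_T\|^2/\|x^*\| .$$
So the kernel of the Hessian is $\mathcal K=\mathbb R^S\cap\ker A$. On $x^*+\mathcal K$ and near $x^*$, the gradient $\nabla\phi$ is constant and $\nabla\psi=0$. Hence $x^*$ is clean.

Only finitely many null sets have been excluded, and none depends on $\beta$ or on the sequence. For all other $b$, Proposition 2 applies at every cluster point. ∎
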